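# A Counting Derivation of the Asymptotic Null Distribution of the $H$ Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The $H$ test is a standard tool for detecting pulsation in photon arrival times. Kerr derived its asymptotic null distribution through two recursive reductions of multiple integrals. We obtain his full result, for any number of harmonics $m$, penalty $c\ge0$, and threshold $h\ge0$, by counting the points of a Poisson process. His recursion is a single application of the law of total probability. Subtracting a second application from the first solves the recursion, giving

$$P(H_m>h)=e^{-h/2}+\sum_{n=1}^{m-1}\frac{h\,(h+nc)^{n-1}}{2^n\,n!}\,e^{-(h+nc)/2}.$$

The proof requires no induction, generating function, or combinatorial identity.

## 1. Overview

The statistic of de Jager et al. [5], with a general maximum harmonic $m\ge1$ and penalty $c\ge0$, is

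$$H_m=\max_{1\le i\le m}\left[Z_i^2-c(i-1)\right],\tag{1}$$

where $Z_i^2$ is the normalized power in the first $i$ harmonics of the observed phases. For uniformly distributed phases and large samples, the powers in the individual harmonics become independent $\chi^2_2$ variables, i.e., exponential variables with mean 2. In this limit, Kerr ([11], Appendix A; see also [12]) expressed the distribution function $F_{H_m}(h)$ as a finite series whose coefficients obey a recursion. These two statements, Eqs. 6 and 8 below, are the result we prove. Like Kerr, we work directly in the limit, and we take $h\ge0$.¹

In §2, we regard the $Z_i^2$ as points on a line and bin them. In §§3.1–3.2, we read the series and the recursion from the binned counts, which completes the proof. The rest of §3 solves the recursion, compares the argument with earlier ones, and treats large $m$. The Appendix justifies the large-sample limit, with or without photon weights.

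¹ The excluded cases are trivial. For $h<0$, $F_{H_m}(h)=0$. For $c<0$, the last term in Eq. 1 is the largest, so $H_m$ is a shifted $\chi^2_{2m}$ variable.

## 2. Binning the $Z_i^2$

Continue the sequence $0=Z_0^2<Z_1^2<Z_2^2<\cdots$ indefinitely, with independent exponential gaps of mean 2. The points $Z_1^2,Z_2^2,\ldots$ form a Poisson process of rate $1/2$. That is, *counts in disjoint intervals are independent, and an interval of length $\ell$ holds $k$ points with probability*

$$p(k;\ell)=e^{-\ell/2}\,\frac{(\ell/2)^k}{k!}\qquad(0^0\equiv1).\tag{2}$$

This textbook fact is our only ingredient, and we recall its proof. The probability density for $(0,t]$ to contain exactly $r$ points, located at $z_1<\cdots<z_r$, is

$$\left[\prod_{i=1}^r\tfrac12e^{-(z_i-z_{i-1})/2}\right]e^{-(t-z_r)/2}=2^{-r}e^{-t/2}\qquad(z_0\equiv0).\tag{3}$$

Divide $(0,t]$ into intervals of lengths $\ell_a$. The ordered configurations with $k_a$ points in the $a$th interval have volume $\prod_a\ell_a^{k_a}/k_a!$. Multiplying by the constant in Eq. 3 gives $\prod_a p(k_a;\ell_a)$, as claimed.

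We take $(0,h]$ as bin 0 and follow it with bins $1,2,\ldots$, each of width $c$. Let $N_n$ be the total count in bins $0$ through $n$, i.e., the number of points in $(0,h+nc]$.

## 3. The Survival Function of $H_m$

### 3.1 The First Crossing

The term $i=n+1$ of Eq. 1 exceeds $h$ exactly when $Z_{n+1}^2>h+nc$, that is, when $N_n\le n$. Define

$$T=\min\{n\ge0:\ N_n\le n\},$$

with $T=\infty$ if there is no such $n$. Then $H_m>h$ if and only if $T\le m-1$.

Whenever $T$ is finite,

$$N_T=T.\tag{4}$$

For $T=0$ this is clear. For $T\ge1$, the counts are nondecreasing integers, and $T-1<N_{T-1}\le N_T\le T$.

To match Kerr's normalization, set $\alpha=\tfrac12e^{-c/2}$ and define $I_n(h)$ by

$$P(T=n)=e^{-h/2}\,\alpha^n\,I_n(h).\tag{5}$$

Summing over $n\le m-1$ gives the series,

$$\boxed{\,1-F_{H_m}(h)=e^{-h/2}\sum_{n=0}^{m-1}\alpha^n I_n(h).\,}\tag{6}$$

### 3.2 The Recursion for $I_n$

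We split the event $N_n=n$ according to the value of $T$. On this event, $T=n-j$ for some $0\le j\le n$. If $T=n-j$, then by Eq. 4, $N_n=n$ exactly when the next $j$ bins hold $j$ points in all. Those bins have total width $jc$. Their counts are independent of the event $T=n-j$, which involves only bins $0$ through $n-j$. Hence

$$p(n;h+nc)=P(T=n)+\sum_{j=1}^{n}P(T=n-j)\,p(j;jc).\tag{7}$$

By Eq. 2, $p(n;h+nc)=e^{-h/2}\alpha^n(h+nc)^n/n!$ and $p(j;jc)=\alpha^j(jc)^j/j!$. Dividing Eq. 7 by $e^{-h/2}\alpha^n$ therefore gives

$$\boxed{\,I_n(h)=\frac{(h+nc)^n}{n!}-\sum_{j=1}^{n}I_{n-j}(h)\,\frac{(jc)^j}{j!}.\,}\tag{8}$$

This determines all of the $I_n$, beginning with $I_0=1$ and $I_1=h$, and completes the proof of Kerr's result.² ∎

² The recursion is printed in [11] with the subscript $n-j-1$ in place of $n-j$. This is a misprint, as its last term would call for an undefined $I_{-1}$.

### 3.3 A Closed Form for $I_n$

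For $n\ge1$, we split the event $N_n=n-1$ in the same way. Again $T\le n$, but Eq. 4 now rules out $T=n$. If $T=n-j$, the next $j$ bins must hold $j-1$ points. Thus

$$p(n-1;h+nc)=\sum_{j=1}^{n}P(T=n-j)\,p(j-1;jc).\tag{9}$$

By Eq. 2, $p(k;\ell)=\frac{\ell}{2k}\,p(k-1;\ell)$. In particular, $p(j;jc)=\frac c2\,p(j-1;jc)$, with a factor that *does not depend on $j$*. Subtracting $c/2$ times Eq. 9 from Eq. 7 cancels the sums term by term and leaves

$$P(T=n)=p(n;h+nc)-\frac c2\,p(n-1;h+nc)=\frac{h}{2n}\,p(n-1;h+nc).$$

By Eq. 5, this is

$$\boxed{\,I_n(h)=\frac{h\,(h+nc)^{n-1}}{n!},\qquad n\ge1.\,}\tag{10}$$

### 3.4 Checking Special Cases

For $c=0$, we have $I_n=h^n/n!$, and Eq. 6 is the survival function of $\chi^2_{2m}$, as it must be since $H_m=Z_m^2$. For $n=2$, Eq. 8 gives $(h+2c)^2/2-hc-2c^2=h(h+2c)/2$, in agreement with Eq. 10. For $m=2$, conditioning on $Z_1^2$ gives

$$P(H_2>h)=e^{-h/2}+\int_0^h\tfrac12e^{-z/2}\,e^{-(h+c-z)/2}\,dz=e^{-h/2}(1+\alpha h),$$

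in agreement with Eq. 6.

### 3.5 Comparison with Earlier Derivations

Kerr [11, 12] integrates the joint density of the $m$ terms in Eq. 1. A first recursion reduces the problem to the volumes of the regions

$$0<z_1<\cdots<z_n,\qquad z_i\le h+(i-1)c.$$

A second recursion, with a change of variable at each integration, yields Eq. 8. (By Eq. 3 with $r=n$ and $t=h+nc$, these volumes are our $I_n$.) In the derivation above, the definition of $T$ replaces the first recursion and Eq. 7 replaces the second.

The distribution of $T$ is itself classical, and we claim no novelty for it. It is the generalized Poisson law of Consul and Jain [2], a relative of the Borel–Tanner law of queueing theory. For $c>2$ its total mass is less than one. The established approaches to it and to related crossing probabilities include:

- conditioning on the number of points and proving a ballot theorem [14, 15];
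- identifying the volumes with Abel polynomials by induction on an iterated integral, as in the theory of Abel–Gontcharoff polynomials [6];
- applying Lagrange inversion or summation identities of Abel type (see [9], and [1, 13] for crossings of an upper boundary).

Each approach needs a separate lemma or induction to reach Eq. 10. To recover Eq. 8 from Eq. 10 then takes a further argument, such as Abel's binomial identity. Here, Eq. 8 comes first and needs only the independence of the counts, and Eq. 10 costs one subtraction. The relevant case of Abel's identity becomes a consequence of the two.

Two of the ideas we use are old. Splitting a path at its first crossing, as in Eq. 7, is a standard device in boundary problems; see Feller [7] for the Kolmogorov–Smirnov statistic and Daniels [3] for the Poisson process. Cancelling the paths that have already crossed against paths with a different endpoint is the idea behind the reflection principle, whose analogue for lattice paths and a boundary of integer slope is treated by Goulden and Serrano [10]. Our contribution is to apply the first idea to the $H$ test and to carry out the second by subtracting Eq. 9 from Eq. 7. We know of no earlier source for that subtraction, though so short a step may have been noticed before.

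### 3.6 Behavior at Large $m$

Simulations for $m=20$ and $c=4$ show a survival function close to $e^{-0.398h}$ [4], and Kerr [12] observed that the distribution approaches a limit as $m$ grows. This limit follows from Eq. 10 by the classical change-of-rate argument for random walks ([8], Chapter XII).

Let $c>2$. The function $xe^{-cx}$ rises from 0 to its unique maximum at $x=1/c<1/2$, so there is a unique $\rho\in(0,1/c)$ with $\rho e^{-c\rho}=\alpha$. Write $P_\rho$ for probabilities when the points have rate $\rho$. This change amounts to multiplying $h$ and $c$ by $2\rho$, so Eqs. 5 and 10 give $P_\rho(T=n)=e^{-\rho h}\alpha^nI_n(h)$. With $\lambda=\tfrac12-\rho$, Eq. 6 becomes

$$1-F_{H_m}(h)=e^{-\lambda h}\,P_\rho(T<m).\tag{11}$$

Under $P_\rho$, the strong law of large numbers gives $N_n/n\to\rho c<1$, so $T$ is almost surely finite. The survival function is therefore at most $e^{-\lambda h}$ for every $m$, and it increases to $e^{-\lambda h}$ as $m\to\infty$. For $c=4$, $\lambda\approx0.3984$.

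## 4. Summary

By binning the $Z_i^2$, we expressed the event $H_m>h$ as a first crossing of a cumulative Poisson count. Splitting one Poisson probability at this crossing gave Kerr's series and recursion (Eqs. 6 and 8), and splitting a second solved the recursion (Eq. 10). For all $m\ge1$, $c\ge0$, and $h\ge0$, the asymptotic null distribution is

$$F_{H_m}(h)=1-e^{-h/2}\left[1+\sum_{n=1}^{m-1}\left(\frac{e^{-c/2}}{2}\right)^{n}\frac{h\,(h+nc)^{n-1}}{n!}\right].\tag{12}$$

## Appendix: The Large-sample Limit

Kerr's derivation takes the independent $\chi^2_2$ increments as its starting point. For completeness, we give the standard argument for them.

Let $\phi_1,\ldots,\phi_K$ be independent and uniform on $[0,1)$. Let $w_1,\ldots,w_K$ be nonrandom weights with $\max_a w_a^2/\sum_a w_a^2\to0$ as $K\to\infty$. The unweighted test is the case $w_a=1$. For fixed $m$, define the vectors in $\mathbb R^{2m}$

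$$V(\phi)=\sqrt2\,\big(\cos2\pi k\phi,\ \sin2\pi k\phi\big)_{k=1}^{m},\qquad Y=\frac{\sum_a w_aV(\phi_a)}{\big(\sum_a w_a^2\big)^{1/2}}.$$

The finite-sample statistic $Z_i^2$ is the sum of the squares of the first $2i$ components of $Y$.

By the orthogonality of the trigonometric functions, each $V(\phi_a)$ has mean zero and identity covariance. Moreover, $|V|^2=2m$. Thus $Y$ has identity covariance and is a sum of independent, centered vectors whose lengths are bounded by a constant tending to zero. By the Lindeberg–Feller theorem ([16], Proposition 2.27), any such sum converges in distribution to a standard normal vector.

The squared components of that vector, added in pairs, are independent $\chi^2_2$ variables. Since $H_m$ is a continuous function of $Y$, it converges in distribution to the variable studied in §§2–3. The limiting distribution function in Eq. 12 is continuous and vanishes at $h=0$, so the finite-sample distribution functions converge to it at every $h\ge0$.
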